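# ON THE ADMISSIBILITY OF REGRESSION ADJUSTMENTS IN EXPERIMENTS WITH SEVERAL TREATMENTS

Claude

*Autonomous unpublished manuscript*

In Neyman's model, the potential responses are arbitrary numbers and only the assignment is random. Can the multiple regression estimator be improved upon, whatever those numbers are? With three or more treatments it can, provided that there is at least one covariate, the standardized covariates are bounded, each group has a share of the subjects bounded away from zero, and the experiment is large enough. The size required does not depend on the responses. The competitor has the same expectation as the regression estimator. It has smaller variance for every contrast, unless the responses follow the regression equation exactly. The gain that we prove is very small. With two treatments, one covariate and a design matrix that always has full rank, the regression estimator is admissible. The unadjusted estimator is admissible for any number of treatments.

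**1. Introduction.** Freedman (2008a, 2008b) examined regression adjustment in the model of Neyman (1923). He found that the multiple regression estimator is generally biased, and that it may be more or less precise than the unadjusted, or intention-to-treat (ITT), estimator. Later work offered remedies. Lin (2013) added interactions, so that adjustment cannot hurt asymptotically. Chang, Middleton and Aronow (2024) removed the bias exactly.

These comparisons leave a basic question unanswered. The usual case for least squares is that it is best within a model. If the model is dropped, is the estimator at least admissible? That would mean that any competitor which does better for some responses must do worse for others.

We show that the answer depends on the number of treatments. With one covariate, and under the design conditions given below, regression is admissible for two treatments and inadmissible for three or more in large experiments. Thus the two settings studied by Freedman fall on opposite sides of the line. The result for several treatments holds for any fixed number of covariates, which may be continuous or binary. It needs no assumption about additivity, moments or distributions of the responses. One competitor improves all contrasts at once, and the bias is left exactly as it was.

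The closest earlier work is in normal theory. Stein (1956) showed that three or more normal means can be estimated with smaller total risk by shrinking. Brown (1990) showed that even one regression coefficient can be estimated better, if there are enough random regressors and risk is averaged over them. Spiess (2017) obtained such an improvement without bias, for an exogenous treatment and three or more normal covariates. We borrow Brown's idea of using the variation in the design matrix. Normality has been relaxed in Stein's problem, for instance by Xu (1997) and Fathi et al. (2022), under conditions on the error distribution.

In Neyman's model there is no error distribution on which to put conditions, and the known results point the other way. The sample mean is admissible for a finite population [Joshi (1965)], as are the sample means for several populations taken together [Joshi (1979)]. See also Joshi (1966) on regression estimators in sampling. Sudijono, Dobriban and Tchetgen Tchetgen (2026) study minimaxity and admissibility for two treatments when the responses have known bounds. No such bounds are assumed here.

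Now the notation. There are $n$ subjects and $k$ treatments. Subject $i$ would give response $y_{ij}$ to treatment $j$. We call the array $y$ a *schedule*, and the pair $(i,j)$ a *cell*. The assignment $T$ splits the subjects at random into groups of fixed sizes $n_1,\dots,n_k$, all splits being equally likely. Put $\pi_j=n_j/n$. If $i$ falls in group $j$, the cell $(i,j)$ is *revealed*, and we observe $Y_i=y_{ij}$.

The parameters are $\bar y_j=n^{-1}\sum_i y_{ij}$. A *contrast* is a vector $c$ with $\sum_jc_j=0$, and the corresponding estimand is $c'\bar y$. The ITT estimator is $c'\bar Y$, where $\bar Y_j$ is the average response in group $j$.

Each subject also has a known covariate vector $z_i\in\mathbb R^p$. Regress $Y$ on the $k$ treatment dummies and $z$, and let $\hat\beta$ be the vector of coefficients of the dummies. The multiple regression estimator is $c'\hat\beta$. If the design matrix is singular for some assignments, $\hat\beta$ may be defined there by any convention.

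A schedule is *linear* if $y_{ij}=\theta_j+\gamma'z_i$ in every cell, for some $\theta$ and $\gamma$. For linear schedules, $c'\hat\beta$ has no error when the design matrix has full rank. Let $\|y\|=\max|y_{ij}|$, and let $d(y)$ be the distance in this norm from $y$ to the linear schedules.

Two conditions will be used. Both concern the design, so the investigator can check them.

CONDITION #1. The covariates are standardized and bounded:
$$
\sum_i z_i=0,\qquad \frac1n\sum_i z_iz_i'=I,\qquad |z_i|\le L\ \text{ for all } i. \tag{1}
$$

CONDITION #2. Every group has at least $n/L$ subjects.

**2. Three or more treatments.** Here is the main result. Proofs are in the Technical Appendix.

THEOREM 1. *Fix $k\ge3$, $p\ge1$ and $L$. There are constants $n_0$ and $C$, depending only on $k,p,L$, with the following property. If $n\ge n_0$ and Conditions #1–#2 hold, there is an estimator $\tilde\beta$ such that*

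(i) *$E(\tilde\beta)=E(\hat\beta)$ for every schedule;*

(ii) *for every schedule $y\ne0$ and every contrast $c$,*
$$
\operatorname{var}(c'\tilde\beta)\le \operatorname{var}(c'\hat\beta)-\frac{|c|^2\,d(y)^4}{C\,n^{9}\,\|y\|^2}. \tag{2}
$$

*In particular, $c'\hat\beta$ is inadmissible under squared error loss for every contrast $c\neq0$.*

EXAMPLE 1. Take three groups of equal size. Let $z=1$ for half the subjects and $z=-1$ for the others. The conditions hold with $L=3$. For large $n$, all three treatment differences can be estimated with the same bias and smaller variance, at every schedule that is not linear. If effects are additive, the regression estimator is unbiased, by Theorem 5 of Freedman (2008b). The competitor is then unbiased too.

EXAMPLE 2. Suppose $y_{ij}=\theta_j+\gamma'z_i+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. This is the textbook model. Assume the conditions of Theorem 1, and full rank for every assignment. Average over the errors as well as the assignments. Then $c'\tilde\beta$ is unbiased for $c'\theta$, and has smaller variance than least squares. The usual optimality theory is not contradicted, because it requires unbiasedness given the assignment.

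REMARKS. (i) Ordinary shrinkage reduces a sum of squared errors, at the price of bias and of larger errors for some contrasts. Theorem 1 pays neither price.

(ii) The number $n_0$ is the same for all schedules. One subject may account for nearly all the variation, or one treatment may give a constant response. Such schedules are the main difficulty in the proof.

(iii) The competitor is not equivariant under the addition of linear schedules, and this cannot be avoided. An equivariant correction depends only on the assignment and the residuals. In Example 2 it is uncorrelated with the error of $c'\hat\beta$, so it can only add to the mean squared error.

**3. Two treatments, or no adjustment.** The next two theorems show that Theorem 1 needs both the third treatment and the adjustment. They hold at every sample size, without Conditions #1–#2.

THEOREM 2. *Let $k=2$ and $p=1$. Suppose the design matrix has full rank for every assignment. If a measurable estimator of $\bar y_1-\bar y_2$ has mean squared error no larger than that of $\hat\beta_1-\hat\beta_2$ for every schedule, it is identical to $\hat\beta_1-\hat\beta_2$.*

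THEOREM 3. *Let $k$ and the contrast $c$ be arbitrary. If an estimator of $c'\bar y$ has mean squared error no larger than that of $c'\bar Y$ for every schedule, it is identical to $c'\bar Y$. The competitor may use the covariates.*

Theorem 3 is a small variation on Joshi's results, proved by the stepwise Bayes method of Meeden and Ghosh (1983). It is included for comparison.

Why is the line drawn at three treatments? The grand mean of the responses is a function of the regression coefficients, and it plays no part in contrasts. That leaves $k+p-1$ coefficients, and Stein's phenomenon needs three. However, counting is not enough: the ITT estimator is admissible however large $k$ may be. The difference is that regression gives a response a weight that depends on how the other subjects were assigned. The next section puts that dependence to use.

**4. The construction.** A *subdesign* $\mathcal D$ is a set of $N$ cells, belonging to $N$ different subjects, such that

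- the cells involve exactly two treatments, with at least $N/3$ cells for each;
- among the cells for either treatment, the covariance matrix of $z$ is at least $I/3$.

Regress the entries $y_\alpha$, $\alpha\in\mathcal D$, on the two treatment dummies and $z$. Let $e_\alpha$ be the residuals. Put $s^2=\sum e_\alpha^2$ and $|y_{\mathcal D}|^2=\sum y_\alpha^2$. These quantities are determined by the schedule, and are not random.

The first proposition is a deterministic form of Stein's inequality.

PROPOSITION 1. *Suppose $p\ge1$ and $|z_i|\le L$. There is an $N_0=N_0(p,L)$ with the following property. For any subdesign with $N\ge N_0$, there are functions $h_\alpha$ of $y_{\mathcal D}$ such that $h_\alpha$ does not depend on $y_\alpha$, and*
$$
\sum_\alpha e_\alpha h_\alpha\ \ge\ \frac{s^4}{2|y_{\mathcal D}|^2},\qquad 
\sum_\alpha h_\alpha^2\ \le\ \frac{C s^4}{|y_{\mathcal D}|^2}. \tag{3}
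$$
*Here $C$ depends only on $N,p,L$, and $0/0=0$.*

The second proposition says that each residual $e_\alpha$ is a covariance between the regression estimator and a function of the assignment.

PROPOSITION 2. *Let $k\ge3$ and $p\ge1$, and assume Conditions #1–#2. Let $\mathcal D$ be a subdesign with $N\ge N_0$, and let $\alpha\in\mathcal D$. If $n$ exceeds a bound depending only on $k,p,L,N$, there is a vector $a_\alpha=a_\alpha(T)\in\mathbb R^k$, not depending on the schedule, such that*

(i) *$a_\alpha=0$ unless $T$ reveals every cell of $\mathcal D\setminus\{\alpha\}$;*

(ii) *$E(a_\alpha)=0$ and $E|a_\alpha|^2\le Cn^8$, where $C$ depends only on $k,p,L,N$;*

(iii) *$E[(c'a_\alpha)(c'\hat\beta)]=|c|^2e_\alpha$ for every schedule and every contrast.*

Now consider $\sum_\alpha a_\alpha h_\alpha$. This can be computed from the data, because $h_\alpha$ is needed only when all its arguments have been revealed. Its expectation is zero, because $h_\alpha$ is not random. Its contrast $c'\sum a_\alpha h_\alpha$ has covariance $|c|^2\sum e_\alpha h_\alpha$ with $c'\hat\beta$, and that is positive when $s>0$. Subtracting a small multiple therefore reduces the variance. An average over subdesigns gives $\tilde\beta$.

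**5. Implications for practice.**

(i) The estimator $\tilde\beta$ is not recommended for use. The bound (2) is tiny, and the proof gives no numerical value for $n_0$.

(ii) The results do bear on the reasons given for an analysis. Randomization alone guarantees that the ITT estimator cannot be uniformly improved. In a large experiment with several treatments that meets Conditions #1–#2, it guarantees the opposite for multiple regression. This supports Freedman's advice to report the ITT analysis first.

(iii) Admissibility is a minimal requirement. With a good covariate, regression may still be much more precise than the ITT estimator.

(iv) We have not treated two treatments with several covariates, or regressions with interactions. Nor do we know whether an estimator satisfying (2) can also be asymptotically as efficient as Lin's.

## TECHNICAL APPENDIX

We begin with Proposition 1. Fix a subdesign, and let $q=p+2\ge3$. Its design matrix $X$ is $N\times q$. The eigenvalues of $X'X/N$ are bounded above and away from zero, in terms of $p$ and $L$. So we may change coordinates and assume $X'X=NI$.

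Let $x_\alpha$ be the rows of $X$, written as column vectors. Let $\Pi_\alpha$ be the orthogonal projection onto $x_\alpha^\perp$. The hat matrix has entries $H_{\alpha\beta}=x_\alpha'x_\beta/N$. The constant vector is in the column space of $X$, so $\sum e_\alpha=0$ and $|x_\alpha|\ge1$. Also $|x_\alpha|=O(1)$.

Through the proof of Proposition 1, constants depend only on $p$ and $L$ unless otherwise noted. The symbol $o(\cdot)$ refers to $N\to\infty$, uniformly in the subdesign and the responses.

LEMMA A.1. *Suppose $\sum b_\alpha=0$ and $b_\alpha=O(1)$. There are vectors $\kappa_\alpha=O(1)$ with $x_\alpha'\kappa_\alpha=b_\alpha$ and $\sum\kappa_\alpha x_\alpha'=0$.*

PROOF. We first show that, for matrices $B$ of trace zero,
$$
\frac1N\sum_\alpha|\Pi_\alpha Bx_\alpha|^2\ge |B|^2/C. \tag{A1}
$$
If not, take a sequence of counterexamples with $|B|=1$, and pass to a limit of the matrices and of the empirical distributions of the rows. The limit $B$ is nonzero, has trace zero, and has every limiting row as an eigenvector.

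Return to the original coordinates. The rows for the first treatment have the form $(1,0,z')'$. They span a space $U_1$ of dimension $p+1$, by the covariance condition. The rows for the second treatment span a similar space $U_2$. Both spaces are invariant under $B$. So is their intersection $Z$, which has dimension $p\ge1$.

The quotient $U_1/Z$ has dimension one, and no row lies in $Z$. So all rows for the first treatment have the same eigenvalue, and $B$ is scalar on $U_1$. Likewise it is scalar on $U_2$. The scalars agree on $Z$. Thus $B$ is scalar, a contradiction.

The map $B\mapsto N^{-1}\sum\Pi_\alpha Bx_\alpha x_\alpha'$ is symmetric and takes its values among matrices of trace zero. By (A1), it has a bounded inverse on those matrices. Choose $B$ whose image is $N^{-1}\sum b_\alpha x_\alpha x_\alpha'/|x_\alpha|^2$, and put
$$
\kappa_\alpha=b_\alpha x_\alpha/|x_\alpha|^2-\Pi_\alpha Bx_\alpha. \qquad\square
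$$

Let $r_\alpha=e_\alpha/(1-H_{\alpha\alpha})$. Subtracting $r_\alpha$ from $y_\alpha$ replaces that response by its prediction from the other cells. A superscript $\alpha$ will mean that a function is evaluated after this replacement. Such a function does not depend on $y_\alpha$. With $u=X'y/\sqrt N$, and writing $s_\alpha$ for the new value of $s$,
$$
\begin{gathered}
e^\alpha_\alpha=0,\qquad e^\alpha_\beta=e_\beta+H_{\alpha\beta}r_\alpha\quad(\beta\ne\alpha),\\
u^\alpha=u-r_\alpha x_\alpha/\sqrt N,\qquad s_\alpha^2=s^2-e_\alpha r_\alpha.
\end{gathered}\tag{A2}
$$

Let $\bar\Pi=N^{-1}\sum\Pi_\beta$. For a unit vector $w$,
$$
w'\bar\Pi w=\frac1N\sum_\beta\frac{|x_\beta|^2-(w'x_\beta)^2}{|x_\beta|^2}\ge\frac{q-1}{\max|x_\beta|^2}.
$$
So the matrices $R_\beta=\bar\Pi^{-1}\Pi_\beta$ are bounded. They average to $I$, and $R_\beta x_\beta=0$. Put
$$
M=\sum_\beta e_\beta^2R_\beta,\qquad S=\sum_\beta e_\beta^2x_\beta x_\beta'.
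$$

LEMMA A.2. *For large $N$, there are vectors $Q_\alpha$, quadratic in the responses and not depending on $y_\alpha$, with*
$$
\sum_\alpha e_\alpha Q_\alpha=0,\qquad Q_\alpha=M^\alpha x_\alpha+O(s_\alpha^2/N).
$$

PROOF. Write $\eta_{\alpha\beta}=H_{\alpha\beta}/(1-H_{\alpha\alpha})=O(1/N)$. Try $Q_\alpha=\sum_{\beta\ne\alpha}v_{\alpha\beta}(e_\beta^\alpha)^2$, with vector coefficients $v_{\alpha\beta}$. By (A2),
$$
\sum_\alpha e_\alpha Q_\alpha=\sum_\beta e_\beta^2\Big[\sum_{\alpha\ne\beta}(v_{\alpha\beta}+2\eta_{\beta\alpha}v_{\beta\alpha})e_\alpha+w_\beta e_\beta\Big],
\qquad w_\beta=\sum_{\alpha\ne\beta}\eta_{\beta\alpha}^2v_{\beta\alpha}.
$$
Choose the coefficients to solve
$$
v_{\alpha\beta}+2\eta_{\beta\alpha}v_{\beta\alpha}=\big(R_\beta+w_\beta x_\beta'/|x_\beta|^2\big)x_\alpha\qquad(\alpha\ne\beta).
$$
In the maximum norm, this linear system differs by $O(1/N)$ from the system $v_{\alpha\beta}=R_\beta x_\alpha$. So it has a solution $v_{\alpha\beta}=R_\beta x_\alpha+O(1/N)$. Since $R_\beta x_\beta=0$, the bracket above equals
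$$
\big(R_\beta+w_\beta x_\beta'/|x_\beta|^2\big)\sum_\alpha x_\alpha e_\alpha=0. \qquad\square
$$

PROOF OF PROPOSITION 1. The function $h_\alpha$ will be a combination of five pieces. Each is homogeneous of degree one, and is defined to be zero when $s_\alpha=0$. If $s=0$, they all vanish. So we may take $s=1$ in the estimates.

Let $D=s^2+|u|^2=|y_{\mathcal D}|^2$, and let $\tilde D_\alpha=1+|u^\alpha|^2$. Then
$$
\tilde D_\alpha=D\,\big[1+O(|e_\alpha|/\sqrt N)\big],\qquad s_\alpha^2\tilde D_\alpha\le D^\alpha\le\tilde D_\alpha. \tag{A3}
$$

We use three measures of how far the residuals are from normal behavior.

First, let $\Delta$ be the vector of entries of $M-s^2I$ and $S-s^2I$. Each coordinate has the form $\Delta_m=\sum_\beta b_{m\beta}e_\beta^2$, with bounded coefficients that sum to zero. In particular $\Delta=O(1)$.

Second, let $\kappa_{m\beta}$ be the vectors that Lemma A.1 provides for those coefficients, and put $K_m=\sum_\beta\kappa_{m\beta}e_\beta$. Let $\Lambda$ list the coordinates of all the $K_m$ and of all the vectors $\sum_\beta b_{m\beta}x_\beta e_\beta$. It consists of a bounded number of linear forms in $e$, with bounded coefficients.

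Third, let
$$
\nu_0=\sum|e_\alpha|^{7/2},\qquad \nu=N^{3/4}\nu_0.
$$

Also put $\mu=\sum|e_\alpha|^3$ and $\delta_\alpha=e_\alpha^2+|e_\alpha|/\sqrt N$. Hölder's inequality gives $1\le\sqrt N\mu\le\nu^{2/3}$. Hence
$$
\sum|e_\alpha|\delta_\alpha\le2\mu,\qquad 
\sqrt N\sum|e_\alpha|\delta_\alpha^2=o(\nu),\qquad 
(1+|\Lambda|)\mu=o(\nu+|\Lambda|^2). \tag{A4}
$$
For the second relation, use $\sqrt N\sum|e_\alpha|^5\le N^{-1/4}\nu$. For the third, use $|\Lambda|\mu\le N^{-1/4}|\Lambda|^2+N^{1/4}\mu^2$ and $\mu^2\le\mu$.

Let $B=\sum b_\beta e_\beta^2$ have bounded coefficients. By (A2),
$$
B-B^\alpha=b_\alpha e_\alpha^2-\frac{2r_\alpha}{N}\,x_\alpha'\sum_\beta b_\beta x_\beta e_\beta+O(e_\alpha^2/N). \tag{A5}
$$
Since $B^\alpha=O(s_\alpha^2)$, it follows from (A3) and (A5) that
$$
B-B^\alpha=O(\delta_\alpha),\qquad \frac BD-\frac{B^\alpha}{D^\alpha}=O\Big(\frac{\delta_\alpha}{D}\Big). \tag{A6}
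$$

For the $i$th piece $h^{(i)}$, write $\Phi_i=D\sum_\alpha e_\alpha h_\alpha^{(i)}$.

*Step 1. The Stein term.* Let $h^{(1)}_\alpha=-\sqrt N\,Q_\alpha'u^\alpha/D^\alpha$. By Lemma A.2,
$$
\Phi_1=D\sqrt N\sum_\alpha e_\alpha Q_\alpha'\Big(\frac uD-\frac{u^\alpha}{\tilde D_\alpha}\Big)
-D\sqrt N\sum_\alpha e_\alpha^2r_\alpha\frac{Q_\alpha'u^\alpha}{\tilde D_\alpha D^\alpha}.
$$
Taylor's theorem, applied to $u\mapsto u/(1+|u|^2)$, gives
$$
\frac uD-\frac{u^\alpha}{\tilde D_\alpha}=\frac{r_\alpha}{D\sqrt N}\Big(I-\frac{2uu'}D\Big)x_\alpha+O\Big(\frac{e_\alpha^2}{ND}\Big).
$$
By Lemma A.2 and (A6), both $Q_\alpha$ and $DQ_\alpha/D^\alpha$ equal $Mx_\alpha+O(\delta_\alpha+1/N)$. Put $\xi=\sqrt N\sum e_\alpha^3x_\alpha$. Using (A4), we get
$$
\Phi_1=\operatorname{tr}\big[M'(I-2uu'/D)S\big]-u'M\xi/D+o(\nu).
$$
The trace is $q-2|u|^2/D+O(|\Delta|)$. Since $q\ge3$,
$$
\Phi_1\ge1-C|\Delta|-u'M\xi/D-o(\nu). \tag{A7}
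$$

*Step 2. Skewness.* This piece cancels the term in $\xi$. Let $F=M'-s^2I$ and $w=M'u/D^2$, and put $h_\alpha^{(2)}=\sqrt N\,x_\alpha'F^\alpha w^\alpha$. Since $\sum e_\alpha x_\alpha=0$,
$$
\Phi_2=D\sqrt N\sum_\alpha e_\alpha x_\alpha'\big[(F^\alpha-F)w+F^\alpha(w^\alpha-w)\big].
$$
By (A5) and $R_\alpha x_\alpha=0$,
$$
x_\alpha'(F^\alpha-F)=e_\alpha^2x_\alpha'+O\big(|e_\alpha|(1+|\Lambda|)/N\big).
$$
Next,
$$
F^\alpha(w^\alpha-w)=O\big((|\Delta|\delta_\alpha+\delta_\alpha^2)/D\big).
$$
Indeed, $F^\alpha=O(|\Delta|+\delta_\alpha)$. If $s_\alpha^2\ge1/2$, then $w^\alpha-w=O(\delta_\alpha/D)$. If $s_\alpha^2<1/2$, then $\delta_\alpha\ge1/4$, while $F^\alpha w^\alpha$ and $F^\alpha w$ are both $O(1/D)$ by (A3). Now (A4) gives
$$
\Phi_2=u'M\xi/D+O(\nu^{2/3}|\Delta|)+o(\nu+|\Lambda|^2). \tag{A8}
$$

*Step 3. Unequal variances.* Let $h_\alpha^{(3)}=-\sum_m x_\alpha'K_m^\alpha\,\Delta_m^\alpha/D^\alpha$. Since $\sum_\beta\kappa_{m\beta}x_\beta'=0$, we have $K_m-K_m^\alpha=r_\alpha\kappa_{m\alpha}$. Using $\sum e_\alpha x_\alpha=0$ again,
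$$
\Phi_3=\sum_m\sum_\alpha\Big[e_\alpha r_\alpha b_{m\alpha}\Delta_m+De_\alpha x_\alpha'K_m^\alpha\Big(\frac{\Delta_m}D-\frac{\Delta_m^\alpha}{D^\alpha}\Big)\Big].
$$
By (A4) and (A6),
$$
\Phi_3=|\Delta|^2+o(\nu+|\Lambda|^2). \tag{A9}
$$

*Step 4. Lack of fit.* Write the coordinates of $\Lambda$ as $\Lambda_m=\sum_\beta l_{m\beta}e_\beta$. Let $h_\alpha^{(4)}=\sum_ml_{m\alpha}\Lambda_m^\alpha s_\alpha^2/D^\alpha$. By (A2), $\Lambda_m^\alpha=\Lambda_m+O(|e_\alpha|)$. By (A6), $Ds_\alpha^2/D^\alpha=1+O(\delta_\alpha)$. Hence
$$
\Phi_4=|\Lambda|^2+O(1)+o(\nu+|\Lambda|^2). \tag{A10}
$$

*Step 5. Outliers.* Let $J=\sum_\beta e_\beta|e_\beta|^{3/2}$, and put $h_\alpha^{(5)}=-N^{3/4}s_\alpha^{1/2}J^\alpha/D^\alpha$. We need the bound
$$
|J^\alpha|\le(2^{1/3}+o(1))\,s_\alpha^2\,\nu_0^{1/3}. \tag{A11}
$$
Suppose first that $s_\alpha^2\ge1/2$. Hölder's inequality gives $|J^\alpha|\le s_\alpha^{4/3}(\nu_0^\alpha)^{1/3}$. Moreover $\nu_0^\alpha\le(1+o(1))\nu_0$ by Minkowski's inequality, because
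$$
(\nu_0^\alpha)^{2/7}\le\nu_0^{2/7}+O(N^{-5/7}),\qquad \nu_0^{2/7}\ge N^{-3/14}.
$$
Suppose next that $s_\alpha^2<1/2$. Then $|J^\alpha|\le s_\alpha^{5/2}\le2^{-1/4}s_\alpha^2$, while $\nu_0\ge|e_\alpha|^{7/2}\ge2^{-7/4}-o(1)$. This proves (A11).

Since $\sum e_\alpha=0$,
$$
\Phi_5=N^{3/4}\sum_\alpha e_\alpha\Big[(J-J^\alpha)+J^\alpha\Big(1-\frac D{\tilde D_\alpha}\Big)+J^\alpha\frac D{\tilde D_\alpha}\Big(1-\frac{s_\alpha^{1/2}\tilde D_\alpha}{D^\alpha}\Big)\Big].
$$
By (A2) and $\sum|e_\beta|^{3/2}\le N^{1/4}$, we have $J-J^\alpha=e_\alpha|e_\alpha|^{3/2}+O(|e_\alpha|N^{-3/4})$. So the first term contributes $\nu+O(1)$. By (A3) and (A11), the second contributes $O(\nu^{1/3})$.

For the third term, (A3) puts $s_\alpha^{1/2}\tilde D_\alpha/D^\alpha$ between $s_\alpha^{1/2}$ and $s_\alpha^{-3/2}$. Its distance from 1 is therefore at most $s_\alpha^{-3/2}-1$. By concavity,
$$
s_\alpha^2(s_\alpha^{-3/2}-1)\le\tfrac34(1-s_\alpha^2)=\tfrac34e_\alpha r_\alpha.
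$$
By (A11) and $\mu\le\nu_0^{2/3}$, the third term contributes at most $(\frac34\,2^{1/3}+o(1))\nu$ in absolute value. Since $\frac34\,2^{1/3}<0.95$, for large $N$,
$$
\Phi_5\ge\nu/25-C. \tag{A12}
$$

*Conclusion.* Put $h=h^{(1)}+h^{(2)}+Ah^{(3)}+\varepsilon(h^{(4)}+h^{(5)})$. For fixed positive $A$ and $\varepsilon$, (A7)–(A10) and (A12) give
$$
D\sum e_\alpha h_\alpha\ge1-C\varepsilon+\varepsilon\Big(\frac\nu{25}+|\Lambda|^2\Big)+A|\Delta|^2-C\nu^{2/3}|\Delta|-o(\nu+|\Lambda|^2).
$$
Choose $\varepsilon$ with $C\varepsilon\le1/2$. By Young's inequality and the boundedness of $\Delta$, choose $A$ so that
$$
C\nu^{2/3}|\Delta|\le\varepsilon\nu/50+A|\Delta|^2.
$$
For large $N$, the lower bound is then at least $1/2$. That is the first part of (3).

Finally, each piece is at most $s_\alpha^2/\sqrt{D^\alpha}$ in absolute value, up to a constant depending on $N$. The second part of (3) follows from (A3). $\square$

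We turn to Proposition 2. Let $\mathcal T=\{t\in\mathbb R^k:\sum t_j=0\}$. Let $f_j\in\mathcal T$ be the $j$th coordinate vector minus $(\pi_1,\dots,\pi_k)'$. Then $\sum t_jf_j=t$ for $t\in\mathcal T$. To handle all contrasts together, we use symmetric bilinear forms on $\mathcal T$, called *forms* for short.

LEMMA A.3. *Let $k\ge3$, and let $w_1,\dots,w_k$ be forms. Suppose*

(a) *the functional $w_j(f_j,\cdot)$ is the same for all $j$;*

(b) *$\sum_jt_j^2\,w_j(t,\cdot)/\pi_j=0$ for all $t\in\mathcal T$.*

*Then every $w_j$ is zero.*

PROOF. Put $W_j=w_j/\pi_j$. Differentiate (b) in the direction $x\in\mathcal T$, and evaluate the resulting functional at $x$:
$$
\sum t_j^2W_j(x,x)=-2\sum t_jx_jW_j(t,x).
$$
The right side is symmetric in $t$ and $x$. Hence $\sum t_j^2W_j(x,x)=\sum x_j^2W_j(t,t)$.

By (b), the gradient of the left side with respect to $x$ vanishes at $x=t$. So $\sum x_jt_jW_j(t,t)=0$ for all $x\in\mathcal T$. Thus $t_jW_j(t,t)$ is the same cubic for every $j$. That cubic is divisible by each of $t_1,\dots,t_k$, and no two of these are proportional on $\mathcal T$. If $k\ge4$, the cubic is zero and we are done.

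If $k=3$, the cubic is $\lambda t_1t_2t_3$ for some $\lambda$. Then $W_1(t,t)=\lambda t_2t_3$, and so forth. A short calculation gives
$$
w_j(f_j,x)=\tfrac12\lambda\pi_1\pi_2\pi_3\Big(\frac{x_j}{\pi_j}-\sum_l\frac{x_l}{\pi_l}\Big).
$$
Now (a) forces $\lambda=0$. $\square$

PROOF OF PROPOSITION 2. Constants may now depend on $k,p,L,N$. Let $\mathcal R$ be the event that $T$ reveals $\mathcal D\setminus\{\alpha\}$. Then $P(\mathcal R)\ge1/C$. Call a subject *free* if it has no cell in $\mathcal D\setminus\{\alpha\}$.

Let $\bar z_j$ be the average of $z$ in group $j$. Let $\mathcal G$ be the part of $\mathcal R$ where every $|\bar z_j|\le1/2$. Put $g=n^{-1}\sum z_iY_i$. On $\mathcal G$ the design matrix has full rank, and
$$
\hat\beta_j=\bar Y_j-\bar z_j'\Big(I-\sum_l\pi_l\bar z_l\bar z_l'\Big)^{-1}\Big(g-\sum_l\pi_l\bar z_l\bar Y_l\Big). \tag{A13}
$$

This is linear in the schedule. So it makes sense for a schedule $\mathbf y$ whose entries are forms, and so does $e_\alpha$. Define the functional
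$$
\Psi=\sum_j\pi_j\hat\beta_j(f_j,\cdot).
$$
Let $\bar\Psi=E(\Psi\mid\mathcal G)$ and $\sigma^2=E(|\Psi-\bar\Psi|^2;\mathcal G)$. The main task is to prove that, for large $n$,
$$
|e_\alpha(\mathbf y)|\le Cn^4\sigma. \tag{A14}
$$

*Step 1. A normalization.* Subtracting a linear schedule changes neither side of (A14). Let $\omega=(\pi_1\bar Y_1,\dots,\pi_k\bar Y_k,g)$. This is the right side of the normal equations, divided by $n$. The expected matrix of those equations, given $\mathcal R$, is positive definite. So we may assume
$$
E(\omega\mid\mathcal R)=0. \tag{A15}
$$
Let $m$ be the largest norm of an entry of $\mathbf y$ among the free subjects. By (A15), the contribution of $\mathcal D\setminus\{\alpha\}$ to $n\omega$ is $O(nm)$. Hence the coefficients of the regression on $\mathcal D\setminus\{\alpha\}$ are $O(nm)$. The subject of cell $\alpha$ is free, so $e_\alpha=O(nm)$. It is therefore enough to prove $m\le Cn^3\sigma$.

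If that fails, there is a sequence of counterexamples with $n\to\infty$, $m=1$ and $n^3\sigma\to0$. Pass to a subsequence along which the following hold.

- The $\pi_j$ converge, and some fixed treatment $j_0$ is not involved in $\mathcal D$. This uses $k\ge3$.
- The empirical distribution of $(z_i,\mathbf y_{i1},\dots,\mathbf y_{ik})$ over the free subjects converges. Call the support of the limit $\mathcal S$.
- The data for a free subject attaining $m$ converge to $(z^*,\mathbf y^*)$, where $\mathbf y^*\ne0$.

Keep the notation $\pi_j$ and $f_j$ for the limits. By (1), $z$ is not constant on $\mathcal S$.

*Step 2. Swaps.* Regard $\Psi$ as a function of $\chi=(\pi_1\bar z_1,\dots,\pi_k\bar z_k,\omega)$. It is smooth near 0, with bounded derivatives, and linear in $\omega$. By (A13), its terms of degrees one, two and three are
$$
\begin{gathered}
\Psi_1=\sum_j\pi_j\bar Y_j(f_j,\cdot),\qquad
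\Psi_2=-\sum_j\pi_j(\bar z_j'g)(f_j,\cdot),\\
\Psi_3=\sum_{j,l}\pi_j\pi_l(\bar z_j'\bar z_l)\,\bar Y_l(f_j,\cdot).
\end{gathered}
$$

A *swap* exchanges two specified free subjects $i,i'$ between two specified groups. Let $t$ be the difference of the coordinate vectors for those groups. The swap changes $n\chi$ by a fixed increment, whose components are
$$
t_j(z_i-z_{i'}),\qquad t_j(\mathbf y_{ij}-\mathbf y_{i'j}),\qquad \sum_jt_j(z_i\mathbf y_{ij}-z_{i'}\mathbf y_{i'j}). \tag{A16}
$$

Take $r\le3$ swaps on distinct subjects. Each of their $2^r$ positions has probability at least $1/C$. Given $\mathcal R$ and any one position, the other subjects have the same distribution. By (A15) and Chebyshev's inequality, $\chi=O(n^{-1/2})$ in all positions with conditional probability at least $3/4$. By Markov's inequality, there is then an assignment of the other subjects for which, in all positions,
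$$
\chi=O(n^{-1/2}),\qquad |\Psi-\bar\Psi|\le C\sigma.
$$

The mixed difference of order $r$ across these positions is thus $O(\sigma)=o(n^{-3})$. On the other hand, $n^r$ times that difference equals the $r$th derivative of $\Psi$ at 0, evaluated at the increments (A16), plus $O(n^{-1/2})$. So that derivative tends to zero.

Any list of points of $\mathcal S$, repetitions allowed, can be approximated by distinct free subjects. The point $(z^*,\mathbf y^*)$ can be used once in addition. The limiting derivatives therefore vanish on the corresponding increments. By multilinearity, each $t$ may be any element of $\mathcal T$.

*Step 3. Typical subjects.* Take two points of $\mathcal S$ whose covariates differ by $v\ne0$, and whose responses differ by $w_1,\dots,w_k$. Use this pair, and the same $t$, for every swap. The first and third derivatives give
$$
\sum_jt_jw_j(f_j,\cdot)=0,\qquad |v|^2\sum_jt_j^2w_j(t,\cdot)/\pi_j=0.
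$$
By Lemma A.3, every $w_j=0$. Since $z$ is not constant on $\mathcal S$, the responses have a constant value $(\zeta_1,\dots,\zeta_k)$ on $\mathcal S$.

The second derivative now gives $\sum_jt_j\zeta_j(t,\cdot)=0$. So the trilinear form $\sum_jt_j\zeta_j(x,x')$ is antisymmetric in $t,x$ and symmetric in $x,x'$. Such a form is zero. Thus all the $\zeta_j$ are equal.

Given $\mathcal R$, group $j_0$ is a simple random sample of the free subjects. By (A15), their average response to $j_0$ is zero. Hence every $\zeta_j=0$.

*Step 4. The extreme subject.* Swap $(z^*,\mathbf y^*)$ with a point of $\mathcal S$. The first derivative shows that $\mathbf y^*$ satisfies condition (a) of Lemma A.3. Now add two swaps within $\mathcal S$, both with covariate difference $v\ne0$, using the same $t$ throughout. These two swaps have no $\omega$ component, by Step 3. So the third derivative is
$$
2|v|^2\sum_jt_j^2\,\mathbf y_j^*(t,\cdot)/\pi_j,
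$$
and condition (b) holds. Thus $\mathbf y^*=0$, a contradiction. This proves (A14).

*Step 5. Duality.* For a contrast $c$, let $\lambda_c(x)=\sum c_jx_j/\pi_j$, and let $B_c$ be the form $\lambda_c(x)\lambda_c(x')$. The map $c\mapsto\lambda_c$ is an isomorphism from $\mathcal T$ to its dual. So there is a linear functional $\iota$ on forms, with bounded norm, such that $\iota(B_c)=|c|^2$.

By (A14), the map $\Psi-\bar\Psi\mapsto\iota(e_\alpha(\mathbf y))$ is a well-defined linear functional on a subspace of $L^2(\mathcal G)$, with norm at most $Cn^4$. Represent it by an element of that subspace, and extend by zero off $\mathcal G$. This gives a random vector $b\in\mathcal T$ with
$$
E(b)=0,\qquad E|b|^2\le Cn^8,\qquad E[\Psi(b)]=\iota(e_\alpha(\mathbf y)).
$$
Let $a_\alpha$ have coordinates $b_j/\pi_j$. For an ordinary schedule $y$, take $\mathbf y=yB_c$. Since $\lambda_c(f_j)=c_j/\pi_j$, we have $\Psi(b)=(c'\hat\beta)(c'a_\alpha)$. This gives (iii). $\square$

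PROOF OF THEOREM 1. Choose three disjoint sets of subjects $F_1,F_2,F_3$, of a common size at least $N_0$, each with a covariance matrix for $z$ of at least $I/2$. The size can be taken to depend only on $p$ and $L$. Indeed, by (1) and Chebyshev's inequality, three disjoint random samples of large fixed size will serve with positive probability.

Consider the subdesigns
$$
\big((F_a\cup\{i\})\times\{j\}\big)\cup\big(F_b\times\{l\}\big),\qquad a\ne b,\quad j\ne l,\quad i\notin F_b.
$$
There are $O(n)$ of them, and their sizes are bounded. For each, put $G_{\mathcal D}=\eta\sum_\alpha a_\alpha h_\alpha$. As noted in Section 4, this is a statistic with expectation zero. By Propositions 1 and 2,
$$
\operatorname{var}(c'\hat\beta)-\operatorname{var}(c'\hat\beta-c'G_{\mathcal D})\ge(\eta-C\eta^2n^8)\,|c|^2\,s_{\mathcal D}^4/|y_{\mathcal D}|^2.
$$
Take $\eta=1/(2Cn^8)$. Let $\tilde\beta$ be $\hat\beta$ minus the average of the $G_{\mathcal D}$. Claim (i) is immediate. Let $s_*=\max s_{\mathcal D}$. Variance is convex, and $|y_{\mathcal D}|\le C\|y\|$. So the variance falls by at least $|c|^2s_*^4/(Cn^9\|y\|^2)$.

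It remains to show that $d(y)\le Cs_*$. Let $\ell_j$ be the affine function of $z$ obtained by regressing the responses to $j$ over $F_1$. Take any of the subdesigns with $a=1$ and first treatment $j$. Its residuals are at most $s_*$, and the regression over $F_1$ is well conditioned. So its fitted function for $j$ has coefficients within $O(s_*)$ of those of $\ell_j$. Thus $y_{ij}=\ell_j(z_i)+O(s_*)$ for $i\notin F_b$. Taking $b=2$ and $b=3$ covers every subject.

Each subdesign fits a common slope to its two treatments. Hence the slopes of $\ell_j$ and $\ell_l$ differ by $O(s_*)$, for all $j$ and $l$. This gives $d(y)\le Cs_*$. $\square$

For Theorem 2, let $\mathcal E_T$ be the error of $\hat\beta_1-\hat\beta_2$ under assignment $T$. Write the competitor as $\hat\beta_1-\hat\beta_2-G_T$, where $G_T$ is a function of the revealed cells. The hypothesis is
$$
\sum_TG_T^2\le2\sum_T\mathcal E_TG_T\qquad\text{for every schedule.} \tag{A17}
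$$
In particular, $G_T=O(\|y\|)$. The next lemma is the method of Blyth (1951).

LEMMA A.4. *Let $y=y_0+v+\epsilon$, where $y_0$ is fixed and $\epsilon$ is centered normal, possibly degenerate. Give $v$ Lebesgue measure on a space of linear schedules of dimension at most two. Call the joint measure $\rho$. Suppose that, for each $T$, either $G_T=0$ almost everywhere, or $\mathcal E_T$ has conditional mean zero given the revealed cells. Then every $G_T=0$ almost everywhere.*

PROOF. Given the revealed cells, $(v,\mathcal E_T)$ has a proper normal distribution, because the design matrix has full rank. The conditional covariance $b_T$ of $v$ and $\mathcal E_T$ does not depend on the data. Let $\psi(v)$ be smooth with compact support. For $T$ of the second kind, integration by parts gives
$$
\int\mathcal E_TG_T\psi^2\,d\rho=2\int G_T\,\psi\,b_T'\nabla\psi\,d\rho.
$$
By (A17) and the Cauchy–Schwarz inequality,
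$$
\sum_T\int G_T^2\psi^2\,d\rho\le C\int|\nabla\psi|^2\,dv.
$$
In dimension at most two, the right side can be made arbitrarily small while $\psi=1$ on a given ball. $\square$

PROOF OF THEOREM 2. Center $z$; this does not change $\hat\beta_1-\hat\beta_2$. We prove the following for every set $\mathcal C$ of cells, by induction on its size.

> If $T$ reveals $\mathcal C$, then for any prescribed values on $\mathcal C$, we have $G_T=0$ for almost all values of the other revealed cells.

The theorem is the case where $\mathcal C$ consists of all the cells revealed by $T$.

For empty $\mathcal C$, take $y_{ij}=\theta_j+\gamma z_i+\epsilon_i$. Here the $\epsilon_i$ are independent standard normal, and $(\theta,\gamma)$ has Lebesgue measure on the plane $n_1\theta_1+n_2\theta_2=0$. Both regressors are orthogonal to the constant, so the conditional mean of $\theta_1-\theta_2$ is $\hat\beta_1-\hat\beta_2$. The data have a positive density. Lemma A.4 applies.

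For nonempty $\mathcal C$, start from the measure on schedules with density $\exp(-\mathrm{RSS}/2)$, where RSS is the squared Euclidean distance to the linear schedules. Under this measure, the conditional mean of a hidden cell is its fitted value. Since residuals sum to zero in each group, the conditional mean of $\bar y_j$ is $\hat\beta_j$.

Now restrict the density to schedules with the prescribed values on $\mathcal C$. The linear schedules form a space of dimension three. Those that vanish on $\mathcal C$ form a space of dimension at most two. So the restricted measure has the form required by Lemma A.4.

If $T$ reveals $\mathcal C$, the restriction does not change the conditional distribution of the hidden cells, and $\mathcal E_T$ has conditional mean zero. If $T$ reveals only a proper subset of $\mathcal C$, then $G_T=0$ almost everywhere, by induction. The lemma completes the inductive step. $\square$

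PROOF OF THEOREM 3. Define $\mathcal E_T$ and $G_T$ relative to the ITT estimator, so that (A17) holds. Let $A_1,\dots,A_k$ be finite nonempty sets of numbers. We claim that $G_T=0$ whenever the set of responses observed in group $j$ is exactly $A_j$, for every $j$. The proof is by induction on $\sum|A_j|$.

Use a prior under which the columns of the schedule are independent. Column $j$ ranges over the vectors whose set of values is exactly $A_j$. If the value $a$ occurs $N_a$ times, the vector has weight $\prod_a(N_a-1)!$.

If some group fails to show all its values, then $G_T=0$ by induction. Otherwise, the hidden entries of each column are conditionally distributed as draws from a Pólya urn started with the revealed entries. The conditional mean of $\bar y_j$ is then $\bar Y_j$, so $\mathcal E_T$ has conditional mean zero.

Averaging (A17) over the prior shows that $G_T=0$ on all data of positive probability. That includes all the data in the claim. $\square$
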